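\documentclass[12pt, parskip=full]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PS}{\mathcal{P}(\mathcal{S})}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Local Convergence Theorem for the Myopic Adjustment Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Neumann's local convergence theorem for the myopic adjustment process in mean field games with finite state and action space. The theorem concerns a stationary equilibrium whose strategy is the unique stationary best response. The Jacobian of the population dynamics at this equilibrium is assumed to have a simple zero eigenvalue, with the equilibrium distribution as eigenvector, and otherwise only eigenvalues with negative real part. Then all trajectories starting nearby converge exponentially fast. We remove the zero eigenvalue by a rank-one shift, after which one integral estimate finishes the proof. The argument needs differentiability only at the equilibrium and gives a formula for a radius of attraction.
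\end{abstract}

\section{Introduction}

The theory of mean field games, which goes back to \citet{LasryLions} and \citet{Huang}, describes dynamic interaction in a large population through the distribution of the players' states. Models with finitely many states have been studied by \citet{Gomes} and \citet{Doncel}, among others, and \citet{NeumannStationary} analysed stationary equilibria when the action space is finite as well.

Whether partially rational players find such equilibria is a question of learning. For diffusion-based models it was addressed by \citet{Cardaliaguet} and \citet{Mouzouni}. For finite state and action spaces, \citet{NeumannMyopic} proposed the myopic adjustment process, in which the players respond optimally to the present population distribution as if it were never to change.\footnote{All theorem numbers and comparisons refer to the arXiv version of August 2020, not to the later journal version.} This rule has since been applied to ride-hailing by \citet{Li}.

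The main result of \citet{NeumannMyopic}, Theorem 4.4, gives local exponential convergence towards a stationary equilibrium with a unique best response, under a spectral condition on the Jacobian of the dynamics. The difficulty is that this Jacobian has a zero eigenvalue. The original proof follows \citet{HirschSmale} in constructing an inner product adapted to the generalized eigenspaces. It then treats the zero direction by a compactness argument and concludes with flow invariance and the continuation of solutions. Constant irreducible transition rates receive a separate proof.

Other tools have been used for related equations on the probability simplex. \citet{Budhiraja} construct Lyapunov functions, and \citet{Elamvazhuthi} deal with the zero eigenvalue by means of a stable manifold. In evolutionary game theory it is standard to restrict the dynamics to the hyperplane containing the simplex and to apply Lyapunov's linearization theorem there \citep[Chapter 8]{Sandholm}. In the present setting that route leaves the main estimate to the cited theorem. It also requires a vector field tangent to the hyperplane, which is given only on the simplex itself, and a passage back from the differential equation to the adjustment process.

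Our proof starts from the observation that the Jacobian $J$ at the equilibrium distribution $\bar m$ is only ever applied to differences of probability vectors. On these it agrees with
\[
B = J - \bar m \one^T,
\]
and $B$ has the eigenvalue $-1$ where $J$ has the eigenvalue $0$. A single estimate then shows at once that a trajectory never reaches a point where the best response changes and that it converges exponentially. No adapted inner product, Lyapunov function, Gronwall inequality or nonlinear stability theorem is used, nor any existence or uniqueness theorem for nonlinear equations. The case of constant irreducible rates follows as a corollary.

Both devices are classical, and our contribution is only to see that together they suffice. The rank-one shift is Wielandt's deflation, in the form given by \citet[Theorem 27]{Brauer}; for short proofs see \citet[Section 2.4]{HornJohnson} and \citet{McDonald}. The estimate is a continuity-argument form of the variation of constants proof of Perron's stability theorem \citep[Chapter 13]{Coddington}. We carry out both steps in full.

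Sections \ref{Section:Model} and \ref{Section:Process} recall the game and the adjustment process. Section \ref{Section:Local} contains the proof of the local convergence theorem. As a supplement, Section \ref{Section:Global} proves Neumann's second result, which concerns two competing strategies with convergent dynamics and sign conditions on the surface where the players switch between them.

\section{The Mean Field Game and its Stationary Equilibria}
\label{Section:Model}

The players have state space $\mathcal S=\{1,\ldots,S\}$ with $S>1$ and a finite action space $\mathcal A$. We write $\PS\subseteq\mathbb R^S$ for the probability simplex and $\one$ for the column vector of ones. We fix a norm $\|\cdot\|$ on $\mathbb R^S$ and use the associated operator norm for matrices.

If the population distribution is $m\in\PS$, a player who takes action $a$ in state $i$ earns rewards at rate $r_{ia}(m)$ and jumps to $j\neq i$ at rate $Q_{ija}(m)\ge0$. We set $Q_{iia}(m)=-\sum_{j\ne i}Q_{ija}(m)$. Each player maximizes the expected total reward, discounted at rate $\beta\in(0,1)$. The following is assumed throughout.

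\begin{assumption}
On $\PS$, the rates $Q_{ija}$ are Lipschitz continuous and the rewards $r_{ia}$ are continuous.
\end{assumption}

A strategy assigns, measurably, a distribution on $\mathcal A$ to each state and time. It is stationary if it does not depend on time. The deterministic stationary strategies form the finite set $D^s$ of maps $d:\mathcal S\to\mathcal A$, and we write $Q^d(m)=(Q_{ijd(i)}(m))_{i,j\in\mathcal S}$.

\begin{definition}
A distribution $\bar m\in\PS$ and a stationary strategy $\pi$ form a \emph{stationary mean field equilibrium} if, when the population distribution is constantly $\bar m$,
\begin{itemize}
\item a player who starts with law $\bar m$ and uses $\pi$ keeps the law $\bar m$, and
\item $\pi$ is optimal for every initial law.
\end{itemize}
\end{definition}

\section{The Myopic Adjustment Process}
\label{Section:Process}

A player who expects the distribution $m$ to persist faces a finite discounted Markov decision problem. The definition of the process rests on two standard facts about such problems \citep[Chapter 4]{Guo}. First, the vector $V^*(m)$ of optimal values is the unique solution $v\in\mathbb R^S$ of
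\begin{equation}
\label{Equation:Optimality}
\beta v_i=\max_{a\in\mathcal A}\Big\{r_{ia}(m)+\sum_{j\in\mathcal S}Q_{ija}(m)v_j\Big\},\qquad i\in\mathcal S.
\end{equation}
Second, a strategy $d\in D^s$ is optimal if $d(i)$ attains this maximum for every $i$. Let $\mathcal D(m)$ be the non-empty set of these strategies, and put
\[
f^d(m)=Q^d(m)^Tm,\qquad F(m)=\operatorname{conv}\{f^d(m):d\in\mathcal D(m)\}.
\]
A \emph{trajectory} of the myopic adjustment process is a locally absolutely continuous function $m:[0,\infty)\to\PS$ with
\begin{equation}
\label{Equation:Inclusion}
\dot m(t)\in F(m(t))\quad\text{for almost all }t\ge0.
\end{equation}
Trajectories exist for every initial distribution \citep[Theorem 3.2]{NeumannMyopic}. We do not use this, since our arguments apply to any given trajectory.

\begin{remark}
\label{Remark:RestPoints}
By Kolmogorov's forward equation, the first equilibrium condition for a pair $(\bar m,d)$ with $d\in D^s$ is equivalent to $f^d(\bar m)=0$. The second holds whenever $d\in\mathcal D(\bar m)$.
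\end{remark}

\section{Local Convergence}
\label{Section:Local}

We need one property of best responses. Its second part is Lemma 4.1 of \citet{NeumannMyopic}, which we derive directly from \eqref{Equation:Optimality}.

\begin{lemma}
\label{Lemma:Closed}
For each $d\in D^s$ the set $M_d=\{m\in\PS:d\in\mathcal D(m)\}$ is closed. In particular, if $\mathcal D(\bar m)=\{d\}$, then $\mathcal D(m)=\{d\}$ for all $m\in\PS$ near $\bar m$.
\end{lemma}

\begin{proof}
Let $m_n\in M_d$ converge to $m$. All optimal values are bounded by $\max|r|/\beta$, so a subsequence of $V^*(m_n)$ converges to some $v$. Passing to the limit in \eqref{Equation:Optimality} shows that $v$ solves this equation at $m$, with each maximum attained at $d(i)$. Hence $v=V^*(m)$ and $m\in M_d$. For the second claim, note that $\bar m$ lies outside the closed set $\bigcup_{d'\ne d}M_{d'}$.
\end{proof}

\begin{theorem}
\label{Theorem:Local}
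Let $(\bar m,d)$ be a stationary mean field equilibrium with $\mathcal D(\bar m)=\{d\}$. Suppose that $f^d$ extends to an open set $O\supseteq\PS$ and is differentiable at $\bar m$, with Jacobian $J$. Suppose also that $J\bar m=0$ and that the other $S-1$ eigenvalues of $J$, counted with algebraic multiplicity, have negative real parts. Then there are $\delta,\epsilon,c>0$ such that every trajectory with $\|m(0)-\bar m\|<\delta$ satisfies
\begin{equation}
\label{Equation:Claim}
\|m(t)-\bar m\|<\epsilon e^{-ct}\quad\text{for all }t\ge0.
\end{equation}
\end{theorem}

\begin{remark}
This contains Theorem 4.4 of \citet{NeumannMyopic}, which assumes in addition that $Q^d$ is Lipschitz and $f^d$ is continuously differentiable on all of $O$. The zero eigenvalue is understood to be simple there too: the proof takes $\bar m$ as a basis of its generalized eigenspace. If multiplicities were ignored, the game with one action and $Q\equiv0$ would be a counterexample. The point $\bar m$ may lie on the boundary of the simplex.
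\end{remark}

The idea is to view \eqref{Equation:Inclusion} near $\bar m$ as a small perturbation of a linear equation all of whose solutions decay. We choose the neighbourhood so that the perturbation uses up at most half of the decay rate.

\begin{proof}[Proof of Theorem \ref{Theorem:Local}]
Put $B=J-\bar m\one^T$. Then $B\bar m=-\bar m$, and $Bx=Jx$ whenever $\one^Tx=0$. In a basis consisting of $\bar m$ and $S-1$ vectors with coordinate sum zero, $J$ and $B$ therefore have the matrices
\[
\begin{pmatrix}0&*\\0&N\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}-1&*\\0&N\end{pmatrix}
\]
with the same block $N$. So every eigenvalue $\lambda$ of $B$ has negative real part. As the entries of $e^{tB}$ are linear combinations of functions $t^ke^{\lambda t}$, there are $K\ge1$ and $c>0$ with $\|e^{tB}\|\le Ke^{-2ct}$ for all $t\ge0$.

We have $f^d(\bar m)=0$, and $J(m-\bar m)=B(m-\bar m)$ for $m\in\PS$. By Lemma \ref{Lemma:Closed} and the definition of the derivative, there is thus an $\epsilon>0$ such that all $m\in\PS$ with $\|m-\bar m\|<\epsilon$ satisfy
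\begin{equation}
\label{Equation:Remainder}
F(m)=\{f^d(m)\}
\quad\text{and}\quad
\|f^d(m)-B(m-\bar m)\|\le\frac cK\|m-\bar m\|.
\end{equation}

Set $\delta=\epsilon/K$. Take a trajectory with $\|m(0)-\bar m\|<\delta$ and write $x(t)=m(t)-\bar m$. Inequality \eqref{Equation:Claim} holds at time $0$, so if it ever fails, it does so for a first time $t>0$. For almost all $s<t$, \eqref{Equation:Claim} and \eqref{Equation:Remainder} give $\|\dot x(s)-Bx(s)\|\le(c/K)\epsilon e^{-cs}$. Integrating the derivative of $s\mapsto e^{(t-s)B}x(s)$ over $[0,t]$, we obtain
\begin{align*}
\|x(t)\|
&=\Big\|e^{tB}x(0)+\int_0^te^{(t-s)B}\big(\dot x(s)-Bx(s)\big)\,\mathrm ds\Big\|\\
&<\epsilon e^{-2ct}+\int_0^te^{-2c(t-s)}\,c\,\epsilon e^{-cs}\,\mathrm ds
=\epsilon e^{-ct}.
\end{align*}
So \eqref{Equation:Claim} holds at time $t$ after all, a contradiction.
\end{proof}

The result for constant rates, Theorem 4.2 of \citet{NeumannMyopic}, is a special case.

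\begin{corollary}
\label{Corollary:Constant}
Let $(\bar m,d)$ be a stationary mean field equilibrium with $\mathcal D(\bar m)=\{d\}$. If $Q^d$ is irreducible and does not depend on $m$, then the conclusion of Theorem \ref{Theorem:Local} holds.
\end{corollary}

\begin{proof}
Here $f^d$ is linear, $J=(Q^d)^T$ and $J\bar m=f^d(\bar m)=0$. For large $\kappa>0$ the matrix $I+Q^d/\kappa$ is stochastic and irreducible. By the Perron--Frobenius theorem \citep[Theorem 8.4.4]{HornJohnson}, it has $1$ as an algebraically simple eigenvalue, and its other eigenvalues $\mu$ satisfy $|\mu|\le1$, hence $\operatorname{Re}\mu<1$. The corresponding eigenvalues $\kappa(\mu-1)$ of $J$ have negative real parts.
\end{proof}

\begin{remark}
For non-constant rates the original proof does not describe $\delta$ \citep[Remark 4.5]{NeumannMyopic}. Ours gives $\delta=\epsilon/K$ for any $\epsilon$ as in \eqref{Equation:Remainder}. For instance, suppose that $\mathcal D(m)=\{d\}$ whenever $\|m-\bar m\|<\epsilon_0$, and that $f^d$ has an $L$-Lipschitz Jacobian on $\PS$ with $L>0$. Then the remainder in \eqref{Equation:Remainder} is at most $\frac L2\|m-\bar m\|^2$, so one may take
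\[
\delta=\min\Big\{\frac{\epsilon_0}{K},\frac{2c}{K^2L}\Big\}.
\]
In Corollary \ref{Corollary:Constant} the remainder vanishes, and $\delta=\epsilon_0/K$ suffices.
\end{remark}

\section{Global Convergence for Two Strategies}
\label{Section:Global}

Lemma \ref{Lemma:Closed} also serves in the proof of the second convergence result of \citet{NeumannMyopic}, Theorem 5.1. The setting of that result is as follows. There are strategies $d^1,d^2\in D^s$, an open set $O\supseteq\PS$ and a function $g:O\to\mathbb R$ such that $g$, $f^{d^1}$ and $f^{d^2}$ are twice continuously differentiable on $O$. For $m\in\PS$ we have $d^1\in\mathcal D(m)$ if $g(m)<0$ and $d^2\in\mathcal D(m)$ if $g(m)>0$, and
\[
F(m)=\begin{cases}
\{f^{d^1}(m)\}&\text{if }g(m)<0,\\
\operatorname{conv}\{f^{d^1}(m),f^{d^2}(m)\}&\text{if }g(m)=0,\\
\{f^{d^2}(m)\}&\text{if }g(m)>0.
\end{cases}
\]
In Neumann's paper, $g$ is the value of $d^2$ minus the value of $d^1$, summed over the initial states. We write $Z=\{m\in O:g(m)=0\}$ and $h_k=\langle f^{d^k},\nabla g\rangle$.

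\begin{theorem}
\label{Theorem:Global}
In this setting, assume that $\nabla g\ne0$ on $Z$ and that, for $k=1,2$, every solution $m:[0,\infty)\to\PS$ of $\dot m=f^{d^k}(m)$ converges to a zero of $f^{d^k}$.
\begin{itemize}
\item[(i)] If $h_1,h_2>0$ on $Z$, or if $h_1,h_2<0$ on $Z$, then every trajectory converges to the distribution of a stationary mean field equilibrium with strategy $d^1$ or $d^2$.
\item[(ii)] If $h_1\ge0\ge h_2$ on $Z$, then every trajectory converges as in (i) or stays in $Z$ from some time on.
\end{itemize}
\end{theorem}

Here we keep Neumann's idea of following the sign of $g$ along a trajectory. In part (ii) we add a Lipschitz estimate, because weak inequalities on $Z$ need not persist near $Z$.

\begin{proof}
Let $u(t)=g(m(t))$. For almost all $t$, the derivative $\dot u(t)$ is a convex combination of $h_1(m(t))$ and $h_2(m(t))$. It equals the former if $u(t)<0$ and the latter if $u(t)>0$.

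Suppose that $u$ has no zero after some time. From then on $\dot m=f^{d^k}(m)$ and $m(t)\in M_{d^k}$ for a fixed $k$. Hence $m(t)$ converges to a zero $\bar m$ of $f^{d^k}$, and $(\bar m,d^k)$ is a stationary equilibrium by Lemma \ref{Lemma:Closed} and Remark \ref{Remark:RestPoints}. It remains to examine the zeros of $u$.

(i) Let $h_1,h_2>0$ on $Z$; in the other case consider $-u$. By continuity, $u$ is strictly increasing near each of its zeros. So the zeros are isolated, and $u$ is negative just before and positive just after each of them. Two consecutive zeros would contradict the intermediate value theorem. Thus $u$ has at most one zero.

(ii) Let $u(t_0)=0$. Since $\nabla g(m(t_0))\ne0$, we may use $g$ as the first coordinate of a chart around $m(t_0)$. In this chart $h_1$ and $h_2$ are locally Lipschitz. Comparing each point with the point of $Z$ obtained by setting its first coordinate to zero gives
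\[
h_1\ge-L|g|\quad\text{and}\quad h_2\le L|g|
\]
near $m(t_0)$, for some $L>0$. Hence $u\dot u\le Lu^2$ almost everywhere near $t_0$. So $e^{-2Lt}u(t)^2$ is non-increasing there, and $u$ vanishes on a right neighbourhood of $t_0$. As the zero set of $u$ is closed, it is therefore empty or a half-line $[T,\infty)$.
\end{proof}

\end{document}
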